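# On Weak Dual Solutions in Markets with Non-Merchant Storage: A Proof by Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a market with non-merchant storage is cleared one day at a time, its prices may fail to support the storage dispatch, even under perfect foresight. Frölke, Prat, Pinson, Lusby and Kazempour showed that such prices exist in a linear two-day market with one lossless storage. Their assumptions are that all bids are distinct, and that the jointly cleared price is equal on both sides of the day boundary but not constant on the second day. This work gives a shorter proof. We round the jointly cleared prices to grids built from the bids, upward on one day and downward on the other. Rounding is monotone, so it preserves optimality within each day while separating the prices at the boundary. The same argument works whenever the two boundary prices are equal, their common value is not bid on both days, and the second-day prices are not all zero.

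## 1 Introduction

A non-merchant storage places no price bids. The market operator schedules it together with loads and generators, and it trades at the resulting prices. If all periods are cleared at once, these prices support the schedule [1, 2]. In practice, markets are cleared in sequence, and one clearing does not see the price at which energy was stored in the previous one.

The resulting incentive problems have been studied for rolling-horizon markets in [3, 4], and recently for storage cost recovery in [5]. For consecutive clearings without look-ahead, the main theorem of Frölke et al. [1, Theorem 1] gives conditions under which a *weak* dual solution exists. This is an optimal dual solution whose prices invite the storage to deviate. The follow-up work [6] illustrates the problem by example and proposes a remedy. We know of no proof of the theorem other than the original one.

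That proof is a sensitivity analysis. It cuts the interval of constant price at the day boundary and selects a part without a marginal participant. It then sorts the participants into four classes, bounds the admissible price shift in each direction, treats two cases at the end of the interval, and updates each family of multipliers.

Our main contribution is to replace this analysis by one explicit formula, which is verified by monotonicity alone. A second contribution, obtained from the same proof, is to weaken two of the assumptions (Corollary 1). The only external result used is linear programming duality, in the form of the Karush–Kuhn–Tucker (KKT) conditions.

The ingredients have earlier sources. The model and the theorem are from [1], as is the observation that distinct bids cannot fix the same price on both days. Optimality conditions like those of Lemma 1 are standard for storage; see, e.g., [2, 7]. Applying a monotone map to an optimal solution is the idea of *contrast invariance* from total-variation denoising with an $L^1$ data term [8, 9]. In that setting, it is also known that a minimizer can be chosen with values among the data values [10]. What we add is to apply opposite roundings to the two days.

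Section 2 sets up the market. Section 3 shows the construction on an example and then proves the theorem. Section 4 concludes, and the appendix derives the optimality conditions.

## 2 Market Model and Definitions

### 2.1 Full-Horizon and Split-Horizon Problems

Day 1 consists of periods $1,\dots,H$ and day 2 of periods $H+1,\dots,T$, where $1\le H<T$. In period $t$, load $l$ consumes $d_{lt}$ with utility bid $U_{lt}$, and generator $g$ produces $p_{gt}$ with cost bid $C_{gt}$. The storage charges $b_t$, which is negative when it discharges, and ends the period at level $e_t$. It has capacity $\overline E>0$, a given initial level $e_0$, and no losses or rate limits.

The *full-horizon problem* is

$$
\begin{aligned}
\max\quad & \sum_{t=1}^T\Big(\sum_l U_{lt}d_{lt}-\sum_g C_{gt}p_{gt}\Big)\\
\text{s.t.}\quad & \sum_g p_{gt}-\sum_l d_{lt}-b_t=0 \qquad :(\lambda_t)\\
& e_{t-1}+b_t-e_t=0 \qquad :(\rho_t)\\
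& 0\le p_{gt}\le \overline P_{gt},\quad 0\le d_{lt}\le\overline D_{lt},\quad 0\le e_t\le \overline E,
\end{aligned}
\tag{1}
$$

with constraints for all $t$, $g$ and $l$. We fix any optimal primal and dual solution and mark its values with $*$. The primal solution is denoted by $\mathbf x^*$.

The *split-horizon problem with perfect foresight* solves (1) separately for each day. Day 1 has the additional constraint $e_H=e_H^*$, with multiplier $\xi$. Day 2 starts from the constant level $e_H^*$.

### 2.2 Prices and Time Zones

The market price in period $t$ is $\lambda_t$. In both problems, stationarity with respect to $b_t$ gives $\rho_t=\lambda_t$, so we write only $\lambda$. Every price vector is extended by the convention $\lambda_{T+1}=0$.

A *time zone* is a maximal set of consecutive periods in $\{1,\dots,T\}$ on which $\lambda_t^*$ is constant.

## 3 Prices in the Split-Horizon Market

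### 3.1 Illustrative Example: Rounding the Prices

Illustrative Example II of [1] has $H=1$, $T=2$, $\overline E=2.5$ and $e_0=0$. There is one load, and there are two generators of capacity 2.

| $t$ | Maximum demand | Utility bid | Cost bids | $e_t^*$ | $\lambda_t^*$ |
|---|---|---|---|---|---|
| 1 | 0 | 12 | 5, 10 | 1 | 5 |
| 2 | 3 | 12 | 2, 9 | 0 | 5 |

Round the first price up to a bid of day 1, and the second price down to a bid of day 2. This gives the prices $(5,2)$, at which the storage loses 3. The opposite roundings give $(5,9)$. These are the two endpoints of the range of split-horizon prices found in [1]. We now show that this construction is general.

### 3.2 Optimal Prices of the Two Problems

To each bounded variable $y$, with upper bound $\overline y$, we attach a pair $(\alpha_y,\beta_y)$. One unit of $y$ costs its owner $\alpha_y$ and returns $\beta_y$.

| $y$ | $\overline y$ | $(\alpha_y,\beta_y)$ |
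|---|---|---|
| $p_{gt}$ | $\overline P_{gt}$ | $(C_{gt},\lambda_t)$ |
| $d_{lt}$ | $\overline D_{lt}$ | $(\lambda_t,U_{lt})$ |
| $e_t$ | $\overline E$ | $(\lambda_t,\lambda_{t+1})$ |

Complementary slackness then takes the form

$$
\alpha_y<\beta_y\ \Rightarrow\ y^*=\overline y,
\qquad\qquad
\alpha_y>\beta_y\ \Rightarrow\ y^*=0 .
\tag{2}
$$

**Lemma 1.** *The dispatch $\mathbf x^*$ is also optimal for the split-horizon problem. A price vector $\lambda$ is part of an optimal dual solution*

1. *to the full-horizon problem if and only if (2) holds for every $y$;*
2. *to the split-horizon problem if and only if (2) holds for every $y$ other than $e_H$.*

*Proof.* See Appendix A. ∎

### 3.3 Existence of Weak Dual Solutions

**Definition 1 (Weak dual [1]).** An optimal dual solution to the split-horizon problem, with prices $\lambda'$, is *weak* if the scheduled storage dispatch does not maximize the storage profit $-\sum_{t=1}^T\lambda'_tb_t$ subject to the storage constraints.

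Changing $e_H$ by $\delta$, with all other levels fixed, changes this profit by $\delta(\lambda'_{H+1}-\lambda'_H)$. The solution is therefore weak if

$$
e_H^*>0\ \text{ and }\ \lambda'_H>\lambda'_{H+1},
\qquad\text{or}\qquad
e_H^*<\overline E\ \text{ and }\ \lambda'_H<\lambda'_{H+1}.
\tag{3}
$$

Condition (3) is a regrouping of the three situations listed in [1, Definition 2].

**Theorem 1 (Frölke et al. [1]).** *Let the cost and utility bids be pairwise distinct. Suppose that $\lambda_H^*=\lambda_{H+1}^*$, and that $H+1$ and $T$ lie in different time zones. Then the split-horizon problem with perfect foresight has a weak dual solution.*

*Proof.* Write $c=\lambda_H^*=\lambda_{H+1}^*$. By the time-zone assumption, there is a $\tau>H+1$ with $\lambda^*_\tau\ne c$. Take $M$ larger than the absolute values of all bids and all $\lambda_t^*$, and set

$$
\mathcal B_1=\{\text{bids of day 1}\}\cup\{\pm M\},
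\qquad
\mathcal B_2=\{\text{bids of day 2}\}\cup\{\pm M,\lambda_\tau^*\}.
$$

Since the bids are distinct, $c\notin\mathcal B_1\cap\mathcal B_2$.

Let $\lceil\cdot\rceil_i$ and $\lfloor\cdot\rfloor_i$ denote rounding up and down to $\mathcal B_i$. These maps are nondecreasing on $[-M,M]$ and fix every element of $\mathcal B_i$. Define

$$
\lambda'_t=
\begin{cases}
\lceil\lambda_t^*\rceil_1, & 1\le t\le H,\\
\lfloor\lambda_t^*\rfloor_2, & H+1\le t\le\tau,\\
\lambda_t^*, & \tau\le t\le T+1.
\end{cases}
\tag{4}
$$

The last two lines agree at $t=\tau$, because $\lambda_\tau^*\in\mathcal B_2$.

Each line of (4) applies a nondecreasing map that fixes the bids of its periods. Moreover, $t$ and $t+1$ are covered by a common line unless $t=H$. Hence, for every $y$ other than $e_H$, passing from $\lambda^*$ to $\lambda'$ replaces $(\alpha_y,\beta_y)$ by $(\varphi(\alpha_y),\varphi(\beta_y))$ for a nondecreasing map $\varphi$. A strict inequality in the new pair implies the same strict inequality in the old pair, so (2) still holds. By Lemma 1, $\lambda'$ is part of an optimal dual solution to the split-horizon problem.

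At the boundary, $\lambda'_H\ge c\ge\lambda'_{H+1}$. Since $c\notin\mathcal B_1\cap\mathcal B_2$, at least one inequality is strict, so $\lambda'_H>\lambda'_{H+1}$. If $e_H^*>0$, this gives (3). If $e_H^*=0$, exchange the two rounding directions in (4). The same argument yields $\lambda'_H<\lambda'_{H+1}$, which again gives (3). ∎

Intuitively, each day's market constrains only the order of its prices and bids. Neither market compares $\lambda_H$ with $\lambda_{H+1}$, so opposite roundings can separate them.

The proof uses distinct bids only to ensure that $c$ is not bid on both days. It uses the time-zone assumption only to find $\tau$. Both assumptions can therefore be relaxed.

**Corollary 1.** *Suppose that $\lambda_H^*=\lambda_{H+1}^*=c$, that at least one day has no bid equal to $c$, and that $\lambda^*_{H+1},\dots,\lambda^*_T$ are not all zero. Then the split-horizon problem with perfect foresight has a weak dual solution.*

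*Proof.* If $c\ne0$, take $\tau=T+1$. Otherwise, let $\tau$ be a period of day 2 with nonzero price. In both cases $\lambda_\tau^*\ne c$, and the proof above applies. ∎

The corollary covers the example of Section 3.1. Theorem 1 does not, because the bid 12 is repeated and $H+1=T$.

## 4 Discussion & Conclusion

We have obtained the main theorem of [1] from complementary slackness and the monotonicity of rounding. The argument does not locate a marginal participant or bound the size of a perturbation.

It also produces a price jump of either sign at the boundary. This matters when the storage is empty or full at time $H$, since only one sign then makes a deviation profitable. The argument in [1], as written, secures a jump of at least one sign without checking that it is the required one.

The results concern the model of [1], with linear bids, a single node, and a lossless storage without rate limits. With losses, the optimality conditions compare scaled prices, and rounding need not preserve such comparisons. We make no claim for that case.

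## Appendix A: Proof of Lemma 1

Let $\underline\sigma_y,\overline\sigma_y\ge0$ be the multipliers of $0\le y\le\overline y$. The dispatch $\mathbf x^*$ is feasible for both problems. For the full-horizon problem, the remaining KKT conditions at $\mathbf x^*$ are $\rho=\lambda$ and, for every $y$,

$$
\overline\sigma_y-\underline\sigma_y=\beta_y-\alpha_y,
\qquad
\overline\sigma_y(\overline y-y^*)=0,
\qquad
\underline\sigma_y\,y^*=0.
\tag{5}
$$

For given $\lambda$, such multipliers exist if and only if (2) holds. Indeed, $\alpha_y<\beta_y$ forces $\overline\sigma_y>0$ and hence $y^*=\overline y$, while $\alpha_y>\beta_y$ forces $\underline\sigma_y>0$ and hence $y^*=0$. Conversely, under (2), take $\overline\sigma_y=\max\{\beta_y-\alpha_y,0\}$ and $\underline\sigma_y=\max\{\alpha_y-\beta_y,0\}$.

For the split-horizon problem, the only change is that $\beta_{e_H}$ is replaced by the free multiplier $\xi$. The conditions for $e_H$ can then always be met, by taking $\xi=\lambda_H$ and $\underline\sigma_{e_H}=\overline\sigma_{e_H}=0$. In particular, $\lambda^*$ extends to KKT multipliers for this problem, so $\mathbf x^*$ is optimal for it.

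The optimal dual solutions of a linear program are exactly the KKT multipliers at any one optimal primal solution. Both equivalences follow. ∎
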